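# A Short Convergence Proof for the Liu–Lu Multiplicative Denoising Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Lu [Numer. Math. Theor. Meth. Appl., 15 (2022), pp. 125–140] proved that their alternating minimization algorithm for multiplicative noise removal converges when the observed image $f$ is positive and the constraint $0\le u\le\min\{2f,1\}$ is imposed. Their proof establishes nonexpansiveness, asymptotic regularity and the existence of a fixed point, and then applies a weak convergence theorem. We show that, under the same assumptions, the iteration is a strict contraction. This follows from an elementary inequality in one variable, and convergence then comes from summing a geometric series. The argument covers every initial guess and all positive model parameters. It also gives an explicit linear rate and identifies the limit as the unique global minimizer of the constrained model.

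**AMS subject classifications:** 65K10, 68U10, 47H09

**Key words:** Multiplicative noise, alternating minimization, contraction, linear convergence.

## 1. Introduction

In radar and ultrasound imaging, one observes the product $f=u\eta$ of an unknown image $u$ and a noise $\eta$, usually modeled by a Gamma law. To recover $u$, Aubert and Aujol [1] combined the total variation (TV) regularizer of Rudin, Osher and Fatemi [10] with the fidelity $\log u+f/u$. This fidelity is not convex, but they observed that it is strictly convex in the range $0<u<2f$. Shi and Osher [11] and Huang, Ng and Wen [5] obtained convex models by working with $z=\log u$. The latter authors also introduced a quadratic penalty and minimized alternately in two variables.

Liu and Lu [6] write the fidelity in the variable $z$, apply TV to the image $u$ itself, and couple the two by the penalty $\|u-e^z\|^2$. Their main theorem [6, Theorem 3.1] concerns positive data $f$ and the constraint $0\le u\le\min\{2f,1\}$. It says that alternating minimization converges weakly, from any initial guess, to a fixed point of the iteration operator $T$. Their proof has four parts:

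1. $T$ is nonexpansive.
2. $T$ is asymptotically regular, by a sufficient decrease estimate for the energy.
3. $T$ has a fixed point, by coercivity of the energy.
4. These three properties imply weak convergence, by the theory of Browder and Petryshyn [3] and Opial [8].

We know of no other published proof for this algorithm.

In this paper we prove the theorem by showing that $T$ is a strict contraction. Parts 2–4 are then unnecessary: the convergence proof uses no energy decrease, no extraction of subsequences and no prior knowledge that the model has a solution. The key is that, at each pixel, the optimality condition for $w=e^z$ turns the constraint $u\le 2f$ into

$$
(2f-w)(1+2\alpha_1w^2)\ge f, \tag{1.1}
$$

where $\alpha_1>0$ is the penalty parameter. Thus $w$ stays a fixed distance below the inflection point $2f$ of the fidelity, and this makes the $z$-step contract.

The closest earlier argument is the proof of [6, Lemma 3.1], from which we take the idea of solving the optimality condition for $u$. That proof obtains $w<2f$ and a strict inequality between pixel differences, but no uniform contraction factor, and it concludes only nonexpansiveness. The principle that strong convexity makes a proximal step contractive is classical, see Rockafellar [9]. The nonexpansiveness of convex proximal maps is due to Moreau [7]. Our contribution is the uniform gap given by (1.1) and the resulting reduction to Banach's principle. No result of [6] is used.

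Section 2 recalls the model and the algorithm. Section 3 contains the proof, followed by a corollary and two remarks. Section 4 concludes.

## 2. The model and the alternating algorithm

An $n\times n$ image is a vector $u\in\mathbb R^{n^2}$ with components $[u]_i$. Exponentials, logarithms, minima and inequalities of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm. Throughout, $f>0$ and $\alpha_1,\alpha_2>0$ are arbitrary, and

$$
\Omega=\{u\in\mathbb R^{n^2}:\ 0\le u\le\min\{2f,1\}\}
$$

is the constraint set of [6, Section 3]. The model is

$$
\min_{z\in\mathbb R^{n^2},\ u\in\Omega}E(z,u),\qquad
E(z,u)=\sum_{i=1}^{n^2}\Big([z]_i+[f]_ie^{-[z]_i}\Big)+\alpha_1\|u-e^z\|^2+\alpha_2\|u\|_{TV}. \tag{2.1}
$$

Here $\|u\|_{TV}=\sum_i\|D_iu\|$, where $D_iu\in\mathbb R^2$ is the periodic forward difference gradient at pixel $i$. The convergence proof uses only that this term is finite and convex.

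**Algorithm 2.1** (Liu and Lu [6]). Choose $u^{(0)}\in\mathbb R^{n^2}$. For $k=1,2,\dots$, compute

$$
z^{(k)}\in\operatorname*{argmin}_{z\in\mathbb R^{n^2}}E\big(z,u^{(k-1)}\big), \tag{2.2}
$$

$$
u^{(k)}=\operatorname*{argmin}_{u\in\Omega}E\big(z^{(k)},u\big). \tag{2.3}
$$

Problem (2.2) has a solution, because $t+ce^{-t}\to+\infty$ as $|t|\to\infty$ for every $c>0$. If it has several, any one may be chosen. Problem (2.3) has exactly one solution, because its objective is continuous and strictly convex on the nonempty compact convex set $\Omega$. This solution is $S(e^{z^{(k)}})$, where

$$
S(a)=\operatorname*{argmin}_{u\in\Omega}\ \tfrac12\|u-a\|^2+\phi(u),\qquad \phi(u)=\frac{\alpha_2}{2\alpha_1}\|u\|_{TV}. \tag{2.4}
$$

## 3. Convergence of the algorithm

We begin with the contraction principle, which is the only fixed point result needed.

**Proposition 3.1** (Banach [2]). *Let $C\subset\mathbb R^d$ be nonempty and closed, and let $0\le q<1$. If $T:C\to C$ satisfies $\|Tu-Tv\|\le q\|u-v\|$ for all $u,v\in C$, then $T$ has a unique fixed point $u^*$, and $\|T^ku-u^*\|\le q^k\|u-u^*\|$ for all $u\in C$ and $k\ge1$.*

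*Proof.* Fix $v\in C$. The increments $\|T^{k+1}v-T^kv\|\le q^k\|Tv-v\|$ are summable, so $T^kv$ has a limit $u^*\in C$, and $Tu^*=u^*$ by continuity. Applying the hypothesis $k$ times gives the estimate, which also implies uniqueness. $\square$

The contraction factor for Algorithm 2.1 will be

$$
q=\Big(1+\frac1{2m(1+m)}\Big)^{-1}<1,\qquad\text{where } m=8\alpha_1\max_i[f]_i^2. \tag{3.1}
$$

**Lemma 3.1.** *Let $u,v\in\Omega$, and let $z$ and $y$ be any minimizers of $E(\cdot,u)$ and $E(\cdot,v)$, respectively. Then $\|e^z-e^y\|\le q\|u-v\|$.*

*Proof.* Fix a pixel $i$. Put $c=[f]_i$, $w=e^{[z]_i}$, $\tilde w=e^{[y]_i}$, and

$$
\psi(t)=t+\frac{t-c}{2\alpha_1t^2},\qquad t>0 .
$$

The optimality condition $1-c/w+2\alpha_1w(w-[u]_i)=0$ says that $\psi(w)=[u]_i$. Likewise $\psi(\tilde w)=[v]_i$.

Since $\psi(w)=[u]_i\le2c$, we have $2\alpha_1w^2(2c-w)\ge w-c$. Adding $2c-w$ to both sides gives

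$$
(2c-w)(1+2\alpha_1w^2)\ge c .
$$

Hence $w<2c$, so $2\alpha_1w^2\le m$, and therefore $2c-w\ge c/(1+m)$. These three bounds also hold for $\tilde w$, and thus for every $t$ between $w$ and $\tilde w$. For such $t$,

$$
\psi'(t)=1+\frac{2c-t}{t\cdot 2\alpha_1t^2}\ \ge\ 1+\frac{c/(1+m)}{2c\cdot m}=\frac1q .
$$

The mean value theorem gives $|w-\tilde w|\le q\,\big|[u]_i-[v]_i\big|$. Square and sum over $i$. $\square$

Taking $v=u$ shows that, for $u\in\Omega$, the minimizer $z$ of $E(\cdot,u)$ is unique. We may therefore define, as in [6], the operators $R(u)=e^z$ and $T=SR:\Omega\to\Omega$.

**Theorem 3.1.** *Let $f>0$, $\alpha_1,\alpha_2>0$ and $\Omega=\{u:0\le u\le\min\{2f,1\}\}$. Then $T$ has a unique fixed point $u^*\in\Omega$. For every $u^{(0)}\in\mathbb R^{n^2}$, every sequence $\{u^{(k)}\}$ produced by Algorithm 2.1 converges to $u^*$, and with $q<1$ as in (3.1),*

$$
\|u^{(k)}-u^*\|\le q^{k-1}\|u^{(1)}-u^*\|,\qquad k\ge1 .
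$$

*Proof.* Let $u,v\in\Omega$. The optimality conditions for $Tu=S(Ru)$ and $Tv=S(Rv)$ in the convex problem (2.4) give

$$
\langle Ru-Tu,\ Tv-Tu\rangle\le\phi(Tv)-\phi(Tu),\qquad
\langle Rv-Tv,\ Tu-Tv\rangle\le\phi(Tu)-\phi(Tv).
$$

Adding them, as in [7], yields $\|Tu-Tv\|^2\le\langle Ru-Rv,\ Tu-Tv\rangle$. By the Cauchy–Schwarz inequality and Lemma 3.1,

$$
\|Tu-Tv\|\le\|Ru-Rv\|\le q\|u-v\| .
$$

For any choice of $u^{(0)}$ and $z^{(1)}$, step (2.3) puts $u^{(1)}$ in $\Omega$. Hence $u^{(k)}=T^{k-1}u^{(1)}$ for $k\ge1$, and Proposition 3.1 with $C=\Omega$ completes the proof. $\square$

This proves [6, Theorem 3.1] in full, including initial guesses outside $\Omega$. The solvability of the model, which is an ingredient of the proof in [6], is now a consequence.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let $z^*=\log R(u^*)$. Then $(z^{(k)},u^{(k)})\to(z^*,u^*)$, and $(z^*,u^*)$ is the unique global minimizer of (2.1).*

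*Proof.* Since $R$ is continuous and positive, $z^{(k+1)}=\log R(u^{(k)})\to z^*$. Given any $(z,u)\in\mathbb R^{n^2}\times\Omega$, start the algorithm at $u^{(0)}=u$. Neither step increases $E$, so

$$
E(z,u)\ge E\big(z^{(k)},u^{(k)}\big)\to E(z^*,u^*).
$$

Thus $(z^*,u^*)$ is a global minimizer. Any global minimizer $(z,u)$ is optimal in each variable separately, so $e^z=R(u)$ and $u=S(e^z)=Tu$. This forces $u=u^*$ and $z=z^*$. $\square$

**Remark 3.1.** The factor $q$ depends only on $\alpha_1\max_i[f]_i^2$, and not on $\alpha_2$ or the image size. It is a worst-case bound and is close to $1$ when $m$ is large. If no rate is wanted, the proof of Lemma 3.1 can stop at $w<2c$, which gives $\psi'>1$ and so $\|Tu-Tv\|<\|u-v\|$ for $u\ne v$. By Edelstein's theorem [4], the iterates of a self-map of a nonempty compact metric space with this property converge to its unique fixed point. The explicit gap avoids that compactness argument.

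**Remark 3.2.** The experiments in [6] use the larger box $0\le u\le1$, which is covered neither by the theorem of [6] nor by Theorem 3.1. On that box $T$ need not even be nonexpansive.

To see this, let $\mathbf 1$ be the image with all entries $1$, let $f=c\mathbf 1$ with $0<c<1/2$, and choose $2c<w_1<w_2<1$. Since $(2c-t)/t^3\ge-1/(27c^2)$ for $t>0$, for large $\alpha_1$ we have $\psi'>0$ on $(0,\infty)$ and $0<\psi(w_j)<1$ for $j=1,2$. The operator $S$ fixes every constant image in the box, so $T(\psi(w_j)\mathbf 1)=w_j\mathbf 1$. But $0<\psi'<1$ on $[w_1,w_2]$, so $0<\psi(w_2)-\psi(w_1)<w_2-w_1$. Hence $T$ increases the distance between these two images.

## 4. Conclusion

For positive data and the constraint $0\le u\le\min\{2f,1\}$, the $z$-step of the Liu–Lu algorithm is a strict contraction on the constraint set, and the $u$-step is nonexpansive. Their convergence theorem therefore follows from one scalar estimate and Banach's principle. Under the same assumptions, the iterates $u^{(k)}$ converge linearly from every initial guess, and the pairs $(z^{(k)},u^{(k)})$ tend to the unique global minimizer of the model.
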